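# Homicidal Chauffeur Reach-Avoid Games: Two Cars Suffice Far from a Convex Goal When $r/\kappa>2\arcsin(1/\alpha)$, and Deciding the Winner Is NP-Hard at Close Range

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when a coalition of Dubins-car pursuers can keep one slower simple-motion evader out of a compact convex goal in the plane, and how many of the cars are needed. We attach two explicit enclosure functions to each car, one for each turning direction. Suppose that the speed ratio $\alpha>1$, capture radius $r$ and turning radius $\kappa$ of each car satisfy $r/\kappa>2\arcsin(1/\alpha)$, and that the evader starts far from the goal (at least $100\kappa/(\alpha-1)$ for identical cars). For all positions and headings of the cars, we prove that the coalition wins if and only if one function can be selected for each car so that no goal point makes all selected functions positive. Under the same assumptions, every winning coalition contains a winning subcoalition of at most two cars. The classical dominance region does not decide this game: a car may beat the evader to every goal point and still lose. Close to the goal, the reduction to two cars fails. For any fixed rational $\alpha>1$ and $\kappa,r>0$, and a suitable disk-shaped goal, deciding whether identical cars win against one nearby evader is NP-hard, and the smallest winning coalition can be arbitrarily large.

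## 1 Introduction

*Problem motivation and description:* A team that guards a region against many intruders is usually split into small coalitions, with one intruder assigned to each. This raises two questions: which coalitions can stop a given intruder, and how large do they have to be? We address both for the Homicidal Chauffeur reach-avoid game, where the pursuers are Dubins cars and the evader has simple motion. The subgame for $N$ cars has $3N+2$ state variables, so grid methods cannot answer either question.

*Literature review:* For faster simple-motion pursuers, both answers are known. The pursuers win exactly when the goal misses the evader's dominance region, which is the set of points that the evader reaches first (Isaacs, 1965; Dorothy et al., 2024; Ivanov & Koshkin, 2026). Zhao & Ji (2026) deduced from Helly's theorem that two pursuers suffice for a planar convex goal. They also showed that slow pursuers, nonconvex goals and obstacles each destroy this bound. Huang et al. (2025) showed that obstacles can prevent a pursuer from confining the evader to its initial dominance region.

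For a Dubins-car pursuer, the capture game was solved by Isaacs (1965) and Merz (1971), and Oyler & Girard (2016) described its dominance regions. Patra et al. (2026) recently gave a continuous capture law for the game without a goal. Yan et al. (2023b) obtained winning strategies for one car that guards a half-plane.

Our starting point is Yan et al. (2023a), who introduced pursuit enclosure functions (PEFs) for several cars and a convex goal. Their winning conditions are sufficient only, and their strategies use the evader's current input. For arbitrary headings they require

$$\alpha>3,\qquad \frac r\kappa>1+\frac{3\alpha^2+4\alpha-3}{(\alpha-1)^2(\alpha-3)}.$$

They also proved that at any one state, two PEFs determine the distance from the enclosure region to the goal, and they therefore allocated tasks to pairs of cars. That result does not say whether a pair can win whenever a larger coalition can. To our knowledge, neither this question nor the exact winning condition has been settled in the literature.

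*Contributions:* Items (1)–(3) below assume a compact convex goal, $\alpha>1$ and $r/\kappa>2\arcsin(1/\alpha)$ for each car, and an evader at distance at least $\Lambda$ from the goal. The cars may differ. The distance $\Lambda$ is explicit, and equals $100\kappa/(\alpha-1)$ for identical cars.

1. We give a necessary and sufficient winning condition for any number of cars, at all positions and headings (Theorem 3). It says that the cars lose nothing by fixing their first turning directions in advance. Its parameter range contains the one displayed above. At $\alpha=4$, the required ratio $r/\kappa$ drops from about $7.78$ to about $0.51$.
2. We prove that every winning coalition contains a winning subcoalition of at most two cars (Theorem 3).
3. We show that neither the dominance region nor any other single region chosen independently of the goal decides the game, even for one car (Theorem 4).
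4. We show that some distance assumption is needed for every choice of parameters (Theorem 5). With identical cars, a suitable disk as goal and one nearby evader, the smallest winning coalition has unbounded size. For fixed rational parameters, deciding the winner is NP-hard.

There are two main new ideas. The first is an evasion strategy that averages several aim points according to the turns the cars actually make. The second is a construction that exploits the fact that a car cannot stop.

*Paper organization:* Section 2 states the game, and Section 3 defines the enclosure functions. Section 4 constructs winning strategies for both sides. Section 5 derives the exact condition and the coalition reduction. Section 6 treats the game near the goal, and Section 7 concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and $d(\cdot,\cdot)$ for the distance between points or sets. Let $e(\theta)=[\cos\theta,\sin\theta]^\top$, $e^\perp(\theta)=e(\theta+\pi/2)$ and $z_+=\max\{z,0\}$. The signs $\pm$ are identified with $\pm1$, and $\operatorname{sgn}0=1$. The index of a car is dropped in computations that involve only that car.

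## 2 Problem Statement

### 2.1 Homicidal Chauffeur reach-avoid games

A coalition $P_c=\{P_i\}_{i\in c}$ of finitely many cars plays against an evader $E$. Time is scaled so that the evader has maximum speed one:

$$\dot x_{P_i}=\alpha_i e(\theta_i),\qquad \dot\theta_i=\alpha_iu_i/\kappa_i,\qquad \dot x_E=u_E. \tag{1}$$

Here $\alpha_i>1$ and $\kappa_i>0$, and the inputs are measurable with $|u_i|\le1$ and $\|u_E\|\le1$. Car $P_i$ captures the evader when $\rho_i=\|x_E-x_{P_i}\|$ is at most $r_i>0$. Initially $\rho_i>r_i$ for all $i$.

The goal $\Omega\subset\mathbb R^2$ is nonempty, compact and convex, and it does not obstruct the cars. We write $d_0=d(x_E(0),\Omega)$. A play is *successful* for $E$ if there is a time $T$ such that $x_E(T)\in\Omega$ and no capture occurs on $[0,T]$.

Our pursuit strategy needs the condition

$$r_i/\kappa_i>2\arcsin(1/\alpha_i),\qquad i\in c. \tag{2}$$

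The distance threshold is

$$\Lambda=100\,\tau/\mu,\qquad \tau=\max_{i\in c}\kappa_i/\alpha_i,\qquad \mu=\min_{i\in c}(1-1/\alpha_i).$$

It does not increase when cars are removed. If $d_0\ge\Lambda$, then

$$(\alpha_i-1)d_0\ge100\,\alpha_i\tau\ge100\,\kappa_i,\qquad i\in c. \tag{3}$$

### 2.2 Information structure

We say that $P_c$ *wins* if it has a nonanticipative strategy (Elliott & Kalton, 1972) against which no input $u_E$ is successful. Such a strategy may use the evader's current input, as in Yan et al. (2023a).

We say that $E$ *wins* if it has a strategy that uses the cars' inputs only after a positive delay and is successful against all of them. A delayed strategy and a nonanticipative strategy generate a unique play, so the two sides cannot both win.

## 3 Committed Pursuit Enclosure Functions

### 3.1 Turn lengths

Consider one car. A *turn-straight path* of angle $\varphi\in\mathbb R$ is an arc of radius $\kappa$ through the signed angle $\varphi$, followed by a segment of length $\ell\ge0$. Let $D(y)$ be the least length of a trajectory of the car that ends at $y$, with free final heading. We use one classical fact: if $\|y-x_P\|>2\kappa$, then $D(y)$ is attained by a turn-straight path (Cockayne & Hall, 1975; Boissonnat & Bui, 1994).

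Let $\chi(\varphi)=|\varphi|-\sin|\varphi|$. This function is $C^2$, even and strictly increasing in $|\varphi|$, with $\chi'(\varphi)=\operatorname{sgn}(\varphi)(1-\cos\varphi)$. Write a given unit vector as $\nu=e(\theta+\beta^+)$ with $\beta^+\in[0,2\pi)$, and put $\beta^-=\beta^+-2\pi$. Define

$$F(y,\varphi)=(y-x_P)^\top e(\theta+\varphi)+\kappa\chi(\varphi),\qquad L^\pm(y)=\max_{|\varphi-\beta^\pm|\le\pi/2}F(y,\varphi),$$

and let $H=\{y\mid (y-x_P)^\top\nu>2\kappa\}$.

**Lemma 1** (Turn lengths).

1. *$L^\pm$ is $1$-Lipschitz, and $(y-x_P)^\top\nu\le L^\pm(y)\le\|y-x_P\|+7\kappa$.*
2. *Let $y\in H$. Every turn-straight path to $y$ has $\cos(\varphi-\beta^\pm)>0$. Exactly one of them has $|\varphi-\beta^\pm|\le\pi/2$. Its angle $\varphi^\pm(y)$ is the maximizer above, its length is $L^\pm(y)$, and its segment has length $\ell\ge\|y-x_P\|-2\kappa$.*
3. *On $H$, with $e$ and $e^\perp$ evaluated at $\theta+\varphi^\pm$,*
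$$\nabla L^\pm=e,\qquad \nabla\varphi^\pm=e^\perp/\ell,\qquad \|\nabla L^+-\nabla L^-\|\le4\kappa/\|y-x_P\|.$$
4. *On $H$ we have $D=\min\{L^+,L^-\}$. If $y\in H$ and the car can be at $p$ at time $t$, then*
$$D(y)\le\|y-p\|+\max\{\alpha t,9\kappa\}. \tag{4}$$

*Proof.* Take $x_P=0$ and $\theta=0$. Item (1) follows from $|\varphi|\le5\pi/2$ and $0\le\chi\le7$.

The path with parameters $(\varphi,\ell)$ ends at

$$Y(\varphi,\ell)=\kappa[\sin|\varphi|,\chi'(\varphi)]^\top+\ell e(\varphi),$$

and $\|Y(\varphi,0)\|\le2\kappa$. Take components along $e(\varphi)$ and $e^\perp(\varphi)$. For real $\ell$, they show that $y=Y(\varphi,\ell)$ if and only if $\partial_\varphi F=0$ and $\partial_\varphi^2F=-\ell$. In that case $F=\kappa|\varphi|+\ell$.

For $y\in H$, the equation $y=Y(\varphi,\ell)$ forces $\ell\,e(\varphi)^\top\nu>0$. Hence in each window $|\varphi-\beta^+-2\pi k|\le\pi/2$, $k\in\mathbb Z$, every critical point has $\ell>0$ and is a strict local maximum. Moreover, $\partial_\varphi F$ is positive at the left end of the window and negative at the right end. Each window therefore contains exactly one critical point, which gives (2).

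The gradient formulas follow from the implicit function theorem. Each vector $e(\varphi^\pm)$ makes an angle of at most $\arcsin(2\kappa/\|y\|)$ with $y$, which completes (3).

For $k\ge1$ we have $|\varphi^\pm\pm2\pi k|\ge|\varphi^\pm|$, so the other windows give no shorter path. Thus $D=\min\{L^+,L^-\}$ on $H$. Since $\nu$ is arbitrary, $D$ is locally $1$-Lipschitz outside the disk $\|y\|\le2\kappa$. If the segment $[p,y]$ misses this disk, then $D(y)\le\alpha t+\|y-p\|$. Otherwise $\|y\|\le\|y-p\|+2\kappa$, and item (1) gives (4). ∎

### 3.2 Enclosure functions and their convexity

From now on, $\nu_i=(x_E-x_{P_i})/\rho_i$ unless another vector is named. Then $\beta_i^+$ and $\beta_i^-$ are the bearings of the evader measured to the left and to the right.

**Definition 1** (Committed PEFs). *The committed PEFs of $P_i$ and their enclosure regions are*

$$f_i^\pm(y)=L_i^\pm(y)-\alpha_i\|y-x_E\|-r_i,\qquad \mathbb E_i^\pm=\{y\mid f_i^\pm(y)\ge0\}.$$

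*The winning index of $P_c$ is*

$$W_c=\min_{s\in\{+,-\}^c}\ \max_{y\in\Omega}\ \min_{i\in c}f_i^{s_i}(y). \tag{5}$$

For $\kappa_i=0$, both regions reduce to the region of the positional PEF of Yan et al. (2023a). We borrow their term, although we need convexity only inside the goal. By Lemma 1, $f_i^\pm$ is positive at $x_E$ and strictly decreasing along every ray from $x_E$.

As for simple-motion pursuers (see Zhao & Ji, 2026), convexity appears after squaring. Here a shift is needed first. Let

$$A(y)=\alpha\|y-x_E\|-8\kappa,\qquad B^\pm(y)=(L^\pm(y)-r-8\kappa)_+,\qquad g^\pm=A^2-(B^\pm)^2.$$

Wherever $A>0$, the functions $g^\pm$ and $f^\pm$ have opposite signs and the same zeros. For $y\ne z$, the Hessian of $y\mapsto(\alpha\|y-z\|+a)^2$ has the eigenvalues

$$2\alpha^2\quad\text{and}\quad2\alpha\big(\alpha+a/\|y-z\|\big). \tag{6}$$

**Lemma 2** (Convexity).

1. *$(B^\pm)^2-\|y\|^2$ is concave on $H$.*
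2. *Suppose that $(\alpha-1)d_0\ge100\kappa$. On $\Omega$ we have $A\ge0.92\,\alpha\|y-x_E\|$, and $A^2-m\|y\|^2$ is convex for $m=1+1.92(\alpha-1)$.*
3. *Suppose also that $f^+$ or $f^-$ is nonnegative at some $y\in\Omega$. Then $\rho-r\ge0.93(\alpha-1)d_0$, and*
$$y\in\mathcal D:=\{z\mid\|z-x_P\|\ge(0.93\alpha+0.07)\|z-x_E\|\}\subset H,$$
*where $\mathcal D$ is a disk.*

*In particular, if $(\alpha-1)d_0\ge100\kappa$, then $\Omega\cap\{f^\pm>0\}$ and $\Omega\cap\mathbb E^\pm$ are convex.*

*Proof.* The function $(B^\pm)^2$ has a locally Lipschitz gradient on $H$. Where $B^\pm>0$, its Hessian has the eigenvalues $2$ and $2B^\pm/\ell$. Since $|\varphi^\pm|<8$, we have $B^\pm\le\ell$, and (1) follows.

On $\Omega$ we have $\kappa\le0.01(\alpha-1)\|y-x_E\|$. This gives the bound on $A$. It also shows that the eigenvalues (6) are at least $2\alpha(0.92\alpha+0.08)\ge2m$, which proves (2).

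If $f^\pm(y)\ge0$, then

$$\|y-x_P\|-r\ge\alpha\|y-x_E\|-7\kappa\ge(0.93\alpha+0.07)\|y-x_E\|.$$

So $y\in\mathcal D$, and the triangle inequality gives the bound on $\rho-r$. Every $z\in\mathcal D$ satisfies $(z-x_P)^\top\nu\ge\rho/2>2\kappa$, which proves (3). The last claim follows because $g^\pm$ is convex on $\Omega\cap\mathcal D$. ∎

## 4 Winning Strategies against a Distant Evader

### 4.1 Pursuit winning

Each car first turns in its committed direction until the evader is in front of it, and then steers towards a critical point. This two-phase pattern follows Yan et al. (2023a,b), but we do not keep the heading aligned with the critical point. Sampled steering and intersections of Apollonius disks were used for simple-motion pursuers by Ivanov & Koshkin (2026).

By (2), we can fix $b\in(\arcsin(1/\alpha),\pi/2)$ with $K:=2\kappa b<r$. For $|\varphi|\le2b$, let $a(\varphi)$ be the endpoint of the turn-straight path of angle $\varphi$ and total length $K$. Let $\mathcal A$ be the set of these endpoints.

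**Lemma 3** (Front region). *Suppose that $\rho>r$ and that the evader's bearing $\beta$ satisfies $|\beta|\le b$. If $d(y,\mathcal A)>\alpha\|y-x_E\|$, then*

$$y=a(\varphi)+d(y,\mathcal A)\,e(\theta+\varphi)$$

*for some $|\varphi|<2b$, and $a(\varphi)$ is the unique point of $\mathcal A$ nearest to $y$. If also $|\beta|\ge\arcsin(1/\alpha)$, then $\varphi\beta>0$.*

*Proof.* Take $x_P=0$ and $\theta=0$, so that $a'(\varphi)=(K-\kappa|\varphi|)e^\perp(\varphi)$. For $\varphi,\varphi'\in[0,2b]$,

$$(a(\varphi')-a(\varphi))^\top e(\varphi)=\int_\varphi^{\varphi'}(K-\kappa\xi)\sin(\varphi-\xi)\,d\xi\le0.$$

Reflecting $a(\varphi')$ into the lower half-plane cannot increase the left side. By symmetry, $e(\varphi)$ is therefore an outer normal of a supporting line of $\mathcal A$ at $a(\varphi)$, for all $|\varphi|\le2b$. Hence $a(\varphi)$ is the unique nearest point to $a(\varphi)+\lambda e(\varphi)$ for every $\lambda>0$.

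Let $U$ be the set of these points with $|\varphi|<2b$ and $\lambda>0$. It is open, because the parametrization is a local diffeomorphism. Its boundary lies in the union of $\mathcal A$ and the two rays with $\varphi=\pm2b$. Since $a(2b)=2\kappa\sin b\;e(b)$, the upper ray satisfies $e^\perp(b)^\top y=\lambda\sin b>0$.

The set $\{z\mid\|z\|>K,\ |\arg z|\le b\}$ is connected. It misses $\mathcal A$ and both rays, and it meets $U$ on the forward axis. So it lies in $U$, and $x_E\in U$.

The set $V=\{y\mid d(y,\mathcal A)>\alpha\|y-x_E\|\}$ is an intersection of Apollonius disks, so it is convex. It contains $x_E$ and misses $\mathcal A$. It also misses the upper ray, because $e^\perp(b)^\top x_E\le0$ gives

$$\alpha\|y-x_E\|\ge\alpha\lambda\sin b>\lambda=d(y,\mathcal A)$$

there. The lower ray is symmetric. Hence $V\subset U$.

Finally, let $\sin|\beta|\ge1/\alpha$. A point of $U$ with $\varphi=0$ has $\alpha\|y-x_E\|\ge\alpha(K+\lambda)\sin|\beta|>\lambda$, so it is not in $V$. On $U$, the angle $\varphi$ has the sign of the second coordinate. As $V$ is connected, this sign is the same as at $x_E$. ∎

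**Theorem 1** (Pursuit winning strategy). *Assume (2) and $d_0\ge\Lambda$. If $W_c\le0$, then $P_c$ wins. If $W_c<0$, it wins with piecewise constant inputs that use the evader's position but not its input.*

*Proof.* For $W_c<0$, we build a margin $M(t)$ and keep it positive, both when a car changes phase and between such changes. The case $W_c=0$ then follows by a limit.

*Step 1: nearby cars.* Let $W_c<0$. It suffices to prove the claim under the hypotheses

$$(\alpha_i-1)d_0\ge40\kappa_i,\qquad\rho_i\ge30\kappa_i,\qquad i\in c, \tag{7}$$

in place of $d_0\ge\Lambda$. Indeed, let a car with $\rho<30\kappa$ drive straight. Within time $60\kappa/(\alpha-1)$, it either captures the evader or reaches $\rho=30\kappa$. In the latter case, (3) shows that this car satisfies (7) at the new state. There $f^\pm\le37\kappa-(\alpha-1)\|y-x_E\|<0$ on $\Omega$, so we can restart with this car alone.

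*Step 2: the turning phase.* Let $s$ attain the minimum in (5). Let $\beta_i(t)$ be the continuous bearing of the evader with $\beta_i(0)=\beta_i^{s_i}$. Car $P_i$ uses $u_i=s_i$ until the first time $t_i\ge0$ at which $|\beta_i|\le b_i$.

For $t\le8\kappa/\alpha$ we have $\rho\ge14\kappa$, so the line of sight rotates at a rate of at most $\alpha/(7\kappa)$. Thus $|\beta|$ decreases at a rate of at least $6\alpha/(7\kappa)$. Since $48/7>2\pi$, we get $t_i<8\kappa/\alpha<d_0$. By time $t_i$, the line of sight has rotated by at most $8/7$.

With $B_i^{s_i}$ frozen at the initial state, define

$$G_i(y,t)=\begin{cases}\big(\alpha_i(t+\|y-x_E(t)\|)-8\kappa_i\big)^2-B_i^{s_i}(y)^2,&t<t_i,\\[2pt] \big(\alpha_i\|y-x_E(t)\|+r_i-K_i\big)^2-d(y,\mathcal A_i(t))^2,&t\ge t_i.\end{cases}$$

The half-plane $\Pi_i=\{y\mid\|y-x_{P_i}(0)\|\ge\|y-x_E(0)\|\}$ lies in $H_i$. Put

$$\Omega(t)=\Omega\cap\bigcap_{i:\,t<t_i}\Pi_i,\qquad M(t)=\min_{y\in\Omega(t)}\max_{i\in c}G_i(y,t),$$

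with $M=\infty$ if $\Omega(t)$ is empty.

For $y\in\Omega$, the quantity $t+\|y-x_E(t)\|$ is nondecreasing and at least $d_0$. Hence the first expression for $G_i$ is nondecreasing in $t$. By (7), the eigenvalues (6) of its first term are at least $2\alpha_i$. Also, $d(y,\mathcal A_i)^2-\|y\|^2$ is concave. With Lemma 2(1), it follows in both phases that $G_i-\gamma\|y\|^2$ is convex on $\Omega(t)$, where $\gamma=\min_i(\alpha_i-1)$.

If the first expression is used for every car at $t=0$, then $W_c<0$ gives a positive margin.

*Step 3: a change of phase preserves positivity.* Let $y\in\Omega$ make the second expression nonpositive at $t_i$. We show that $y\in\Pi_i$ and that $y$ also makes the first expression nonpositive.

Lemma 3 gives a turn-straight path from the current state to $y$, with angle $|\varphi|<2b$ and length at least $\alpha\|y-x_E(t_i)\|+r$. If $t_i>0$, then $\beta(t_i)=s_ib$, so $\varphi$ has the sign $s_i$. Adding the arc already driven gives a turn-straight path from the initial state. Its angle is $\Phi=s_i\alpha t_i/\kappa+\varphi$, and its length $\mathcal L$ satisfies

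$$\mathcal L\ge\alpha\big(t_i+\|y-x_E(t_i)\|\big)+r\ge\alpha\|y-x_E(0)\|. \tag{8}$$

Since $|\Phi|\le8+\pi$, we have $\mathcal L=F(y,\Phi)\le\|y-x_P(0)\|+13\kappa$. With (7) and (8), this gives $y\in\Pi_i$.

The difference $\Phi-\beta(0)$ equals $\varphi-\beta(t_i)$ plus the rotation of the line of sight. Its absolute value is at most $b+8/7$ if $t_i>0$, and at most $3b$ if $t_i=0$. Both bounds are below $3\pi/2$. Lemma 1(2) then gives $|\Phi-\beta(0)|<\pi/2$ and $\mathcal L=L^{s_i}(y)$. By (8), the first expression is nonpositive.

*Step 4: the steering phase.* Let $M_0=\min_i(r_i-K_i)^2$. Consider a sampling time $t$ with $0<M(t)<M_0$, and let $x_I$ be the minimizer that defines $M(t)$. For a car with $t\ge t_i$, the bound $G_i(x_I,t)<M_0$ gives $d(x_I,\mathcal A_i)>\alpha_i\|x_I-x_E\|$. As long as $|\beta_i|\le b_i$, Lemma 3 yields

$$x_I=a_i+\lambda_in_i,\qquad a_i=a_i(\varphi_i),\quad n_i=e(\theta_i+\varphi_i),\quad\lambda_i=d(x_I,\mathcal A_i).$$

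Until the next sampling time, the cars in the steering phase use

$$u_i=\begin{cases}\operatorname{sgn}\varphi_i,&M(t)<M_0,\\ \operatorname{sgn}\beta_i(t),&M(t)\ge M_0.\end{cases} \tag{9}$$

We first check that $|\beta|\le b$ persists. By Lemma 3, the rule (9) gives $u=\operatorname{sgn}\beta$ whenever $|\beta|\ge\arcsin(1/\alpha)$. At $\beta=b$ with $u=1$,

$$\dot\beta\le\frac{\alpha\sin b+1}{r}-\frac\alpha\kappa<\frac{2\alpha b}{2\kappa b}-\frac\alpha\kappa=0.$$

The case $\beta=-b$ is symmetric. Since $|\dot\beta|$ is bounded, it suffices to take steps over which $\beta$ changes by less than $b-\arcsin(1/\alpha)$.

Next we estimate the margin. Below, $C$ denotes constants that are uniform on a bounded time interval. Suppose that $0<M(t)<M_0$. For a steering car, put

$$\tilde A_i(y)=\alpha_i\|y-x_E(t)\|+r_i-K_i,\qquad\tilde G_i(y)=\tilde A_i(y)^2-\|y-a_i\|^2.$$

For a turning car, put $\tilde G_i=G_i(\cdot,t)$. The nearest point $a_i$ is unique, so $\tilde G_i$ and $G_i(\cdot,t)$ have the same value and directional derivatives at $x_I$. Strong convexity gives

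$$\max_i\tilde G_i(y)\ge M(t)+\gamma\|y-x_I\|^2,\qquad y\in\Omega(t). \tag{10}$$

After a short time $h$, consider the point of $\mathcal A_i(t+h)$ with final direction $n_i$. If $|\varphi_i|\ge\alpha_ih/\kappa_i$, it equals $a_i+\alpha_ihn_i$. Otherwise it is within $Ch^2$ of that point, because the two paths differ in heading by $O(h)$ over a length $O(h)$. Therefore

$$\begin{aligned}G_i(y,t+h)&\ge(\tilde A_i(y)-\alpha_ih)^2-\|y-a_i-\alpha_ihn_i\|^2-Ch^2\\&=\tilde G_i(y)-2\alpha_ih\big(\tilde A_i(y)-n_i^\top(y-a_i)\big)-Ch^2.\end{aligned}$$

The last bracket is $(\alpha_i+1)$-Lipschitz in $y$. At $x_I$ it equals $G_i(x_I,t)/(\tilde A_i(x_I)+\lambda_i)$, which is at most $M(t)/(r_i-K_i)$. For turning cars, $G_i$ is nondecreasing. Combining these facts with (10) and completing the square, we obtain

$$M(t+h)\ge(1-Ch)M(t)-Ch^2,$$

provided that no car changes phase. If instead $M(t)\ge M_0$, then $M(t+h)\ge M_0-Ch\ge M_0/2$.

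Consider an interval of length at most one that starts at $t'$ and contains no change of phase. Iterating these bounds with step $h$ gives $M\ge e^{-2C}\min\{M(t'),M_0/2\}-Ch$ throughout the interval. We choose $h$ anew at integer times and at changes of phase, small enough to make this bound positive. Then $M(t)>0$ until capture.

Suppose that $x_E(t)\in\Omega$ before capture. Then $t\ge d_0>t_i$ and $d(x_E,\mathcal A_i)\ge\rho_i-K_i>r_i-K_i$ for all $i$. So every $G_i(x_E(t),t)$ is negative, which contradicts $M(t)>0$.

*Step 5: the case $W_c=0$.* For large $k$, the radii $r_i+1/k$ give a negative index and hence a winning strategy $\Sigma_k$. Fix a free ultrafilter on the positive integers, and let $\Sigma[u_E]$ be the weak-$*$ limit of $\Sigma_k[u_E]$ along it. The strategy $\Sigma$ is nonanticipative. By (1), the corresponding trajectories converge uniformly on bounded intervals.

A successful play against $\Sigma$ would keep every $\rho_i-r_i$ bounded away from zero until arrival. The same input would then succeed against some $\Sigma_k$ with the radii $r_i+1/k$, which is impossible. ∎

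### 4.2 Evasion winning

If $W_c>0$, the evader has a good aim point for every choice of turning directions. However, the cars need not make such a choice. They may drive straight or alternate their turns while they watch the evader. The next theorem shows that this does not help them.

**Theorem 2** (Evasion winning strategy). *If $d_0\ge\Lambda$ and $W_c>0$, then $E$ wins. Condition (2) is not needed.*

*Proof.* We first show that the aim points can be taken close together, and behind every car whose choice matters. For a short time, the evader runs towards the point that answers the cars' current turns. It then runs to a weighted average of these points. Convexity pays for the evader's detour, and the cars' wasted turns pay for the averaging.

Take $x_E(0)=0$. The functions $L,A,B,f,g$ refer to the initial state.

*Step 1: the aim points are close together.* Call $S\subset c$ *feasible* if every $s\in\{+,-\}^S$ has an aim point $x_s\in\Omega$ with

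$$f_i^{s_i}(x_s)>0\quad(i\in S),\qquad f_i^+(x_s)>0\ \text{ and }\ f_i^-(x_s)>0\quad(i\notin S).$$

The set $c$ is feasible. Fix a feasible set $S$ of least size, together with its aim points. Let $Z$ be their convex hull, let $\delta$ be its diameter, and let $z_0=\min_{y\in Z}\|y\|\ge d_0$. By Lemma 2, we have $Z\subset\Omega\cap\mathcal D_i\subset H_i$ for all $i$, and

$$\|y-x_{P_i}\|\ge(0.93\alpha_i+0.07)z_0\ge\max\{d_0,93\kappa_i\},\qquad y\in Z. \tag{11}$$

For $i\in S$, the function $L_i^+-L_i^-$ has a zero in $Z$. Otherwise one sign gives the smaller length throughout $Z$, and the aim points with that sign make $S\setminus\{i\}$ feasible. Lemma 1(3) therefore gives

$$\Delta_i:=\max_Z|L_i^+-L_i^-|\le\frac{4\kappa_i\delta}{(0.93\alpha_i+0.07)z_0}.$$

At an aim point, one of $B_i^+,B_i^-$ exceeds $A_i$, and $A_i\le\alpha_i(z_0+\delta)$. So for both signs,

$$g_i^\pm\le2A_i\Delta_i\le9\kappa_i\delta(1+\delta/d_0).$$

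The final bound also holds for $i\notin S$, where $g_i^\pm<0$. Let $y$ be the midpoint of two aim points at distance $\delta$. By Lemma 2 and (3),

$$g_i^\pm(y)\le9\kappa_i\delta(1+\delta/d_0)-0.48(\alpha_i-1)\delta^2\le\kappa_i\delta\,(9-39\delta/d_0).$$

If $\delta>d_0/4$, all these values are negative, so the empty set is feasible. But then $S=\emptyset$ and $\delta=0$. Hence

$$\delta\le d_0/4,\qquad\Delta_i\le\kappa_i\quad(i\in S). \tag{12}$$

*Step 2: the aim points are behind the cars in $S$.* Let $i\in S$, and let $z\in Z$ satisfy $L^+(z)=L^-(z)$. Then

$$F(z,\varphi^+)=L^-(z)\ge F(z,\varphi^+-2\pi).$$

So $\chi(\varphi^+)\ge\chi(\varphi^+-2\pi)$, which means $\varphi^+\ge\pi$. Similarly, $\varphi^-+2\pi\le\pi$. These two angles lie in one window of length $\pi$, and by Lemma 1(3) and (11) they differ by less than $0.05$. On $Z$ we have $\|\nabla\varphi^\pm\|=1/\ell\le1/(0.97d_0)$. With (12), this gives

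$$|\varphi_i^\pm(y)\mp\pi|\le1/2,\qquad y\in Z,\ i\in S. \tag{13}$$

*Step 3: the strategy.* For $i\in S$, let $t_i$ be the first time at which $|\theta_i(t)-\theta_i(0)|=1$, or $2\tau$ if that is earlier. On $[0,2\tau]$, define

$$s_i(t)=\begin{cases}\operatorname{sgn}u_i(t),&t<t_i,\\ \operatorname{sgn}(\theta_i(t_i)-\theta_i(0)),&t\ge t_i.\end{cases}$$

For $i\notin S$, put $t_i=0$. During $[0,2\tau]$, the evader uses $u_E=x_{s(t)}/\|x_{s(t)}\|$. The delay is added in Step 6. Define a number $q$ and an average $\langle\cdot\rangle$ by

$$q=\int_0^{2\tau}\frac{dt}{\|x_{s(t)}\|}\le\frac\mu{50},\qquad\langle\phi\rangle=\frac1q\int_0^{2\tau}\frac{\phi(x_{s(t)})}{\|x_{s(t)}\|}\,dt.$$

Let $\bar x=\langle x\rangle\in Z$. At time $2\tau=q\langle\|x\|\rangle$, the evader is at $q\bar x$. It then runs straight to $\bar x$ and arrives at time

$$T=q\langle\|x\|\rangle+(1-q)\|\bar x\|.$$

*Step 4: the cost of averaging.* For $i\in S$, let $\eta_i^\pm$ be the fraction of $[0,2\tau]$ on which $s_i(t)\ne\pm$. For $i\notin S$, let $\eta_i^\pm=0$. We claim that

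$$L_i^\pm(\bar x)+2\kappa_i\eta_i^\pm>r_i+\alpha_iT \tag{14}$$

for every car and both signs. Fix a car and a sign, and put

$$\bar A=\alpha T-8\kappa=q\langle A\rangle+(1-q)A(\bar x)\ge0.92\,\alpha z_0,\qquad v=\langle\|x-\bar x\|^2\rangle.$$

Lemma 2 and Jensen's inequality give

$$\bar A^2\le\langle A^2\rangle-(1-q)mv,\qquad B(\bar x)^2\ge\langle B^2\rangle-v.$$

Since $(1-q)m\ge(1-\mu)\alpha\ge1$, we get $\bar A^2-B(\bar x)^2\le\langle g\rangle$.

At the times counted by $\eta$, the bound (12) gives $g(x_{s(t)})<2\kappa\alpha\|x_{s(t)}\|$. At all other times $g(x_{s(t)})<0$. Hence

$$\bar A^2-B(\bar x)^2<2\kappa\alpha\eta\,\langle\|x\|\rangle\le2.5\,\kappa\alpha z_0\eta.$$

If $B(\bar x)\le\bar A-2\kappa\eta$, the left side would be at least $4\kappa\eta(\bar A-\kappa)\ge3.6\,\kappa\alpha z_0\eta$, a contradiction. So $B(\bar x)>\bar A-2\kappa\eta>0$, which is (14).

*Step 5: the cost of wasted turns.* For $i\in S$, let $\psi^\pm=\theta(0)+\varphi^\pm(\bar x)$ and

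$$Q^\pm(t)=\alpha t+(\bar x-x_P(t))^\top e(\psi^\pm)+\kappa\chi(\psi^\pm-\theta(t)).$$

Then $Q^\pm(0)=L^\pm(\bar x)$. By (13), the angle $\psi^\pm-\theta(t)$ stays within $3/2$ of $\pm\pi$ on $[0,t_i]$. Therefore

$$\dot Q^\pm=\alpha\big(1-\cos(\psi^\pm-\theta)\big)(1\mp u)\ge\alpha(1\mp u).$$

If $\theta(t_i)-\theta(0)=\mp1$, the integral of the right side over $[0,t_i]$ is $\alpha t_i+\kappa\ge2\kappa$. Otherwise, almost every time counted by $\eta^\pm$ lies in $[0,t_i]$ and has $1\mp u\ge1$. The integral is then at least $2\alpha\tau\eta^\pm\ge2\kappa\eta^\pm$. In both cases, (14) gives

$$Q^\pm(t_i)>r+\alpha T. \tag{15}$$

*Step 6: no capture occurs.* Let $D_i$ be the least length from the state of $P_i$ at time $t_i$ to $\bar x$. We claim that

$$D_i>r_i+\alpha_i(T-t_i). \tag{16}$$

For $i\notin S$, this follows from (14) and Lemma 1(4). For $i\in S$, apply Lemma 1 at time $t_i$ with $\nu=-e(\theta(0))$. By (11) and (13),

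$$(\bar x-x_P(t_i))^\top\nu\ge(\bar x-x_P(0))^\top\nu\ge91\kappa\cos(1/2)-2\kappa>2\kappa.$$

By (13), the angles $\psi^\pm-\theta(t_i)$ lie in the two windows belonging to this $\nu$. So $D_i\ge\min_\pm Q^\pm(t_i)-\alpha t_i$, and (15) gives (16).

There is no capture on $[0,2\tau]$, because initially $\rho-r\ge93\alpha\tau$ by Lemma 2 and (3). A capture at $t\in[2\tau,T]$ would give $\|\bar x-x_P(t)\|\le r+T-t$. Since $(\alpha-1)(T-t_i)\ge(\alpha-1)(1-q)d_0>9\kappa$, inequality (4) would give

$$D_i\le r+T-t+\max\{\alpha(t-t_i),9\kappa\}\le r+\alpha(T-t_i).$$

This contradicts (16).

Finally, $W_c$ stays positive when all radii are increased by a small $\varepsilon>0$. The evader computes the above path for the larger radii and follows it with delay $\varepsilon/\max_i\alpha_i$. The delay reduces its distance to each car by at most $\varepsilon$, so the play is successful. ∎

## 5 Exact Winning Condition and Coalition Reduction

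### 5.1 Coalition reduction

**Theorem 3** (Exact winning condition and coalition reduction). *Assume (2) and at least one of the following:*

- *(a) $d_0\ge\Lambda$;*
- *(b) $\rho_i-r_i>(\alpha_i+1)\Lambda$ for all $i\in c$.*

*Then the following statements hold.*

1. *$P_c$ wins if $W_c\le0$, and $E$ wins if $W_c>0$.*
2. *If $P_c$ wins, then $P_{\bar c}$ wins for some $\bar c\subset c$ with $|\bar c|\le2$.*
3. *Under (b), the evader's closest approach to $\Omega$ has the value*
$$\varrho=\max_{s\in\{+,-\}^c}d\Big(\bigcap_{i\in c}\mathbb E_i^{s_i},\ \Omega\Big).$$
*That is, if the goal is replaced by its closed $\varepsilon$-neighborhood, then $P_c$ wins for $\varepsilon<\varrho$ and $E$ wins for $\varepsilon>\varrho$.*

*Proof.* Under (a), item (1) combines Theorems 1 and 2. Suppose that (b) holds and (a) fails. A straight run to the nearest goal point then wins. At that point $f_i^\pm\ge\rho_i-r_i-(\alpha_i+1)d_0>0$, so $W_c>0$.

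Regarding (2), let $P_c$ win. Then (a) holds, and for some $s$ the sets $C_i=\Omega\cap\{f_i^{s_i}>0\}$ have no common point. They are convex by Lemma 2. The directions from $x_E$ to the points of $C_i$ therefore form an interval $I_i$, and all these intervals lie in one open half-circle.

If a direction belonged to every $I_i$, the first point of $\Omega$ on that ray would belong to every $C_i$, because the functions $f_i^{s_i}$ decrease along the ray. So the intervals have no common point. By Helly's theorem on the line, at most two of them already have empty intersection. The corresponding subcoalition has $W_{\bar c}\le0$, and it wins by Theorem 1.

Regarding (3), note that (b) does not involve the goal. For $\varepsilon<\varrho$, a maximizing $s$ makes the index negative. For $\varepsilon>\varrho$ and any $s$, some point of $\bigcap_i\mathbb E_i^{s_i}$ is interior to the enlarged goal. Moving it slightly towards $x_E$ makes every $f_i^{s_i}$ positive. Now apply (1). ∎

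**Remark 1.** Under (2) and (a), the winner is determined by $O(|c|^2)$ convex feasibility problems in the plane. Suppose that several evaders each satisfy these assumptions with respect to the whole team. Then the task allocation program of Yan et al. (2023a), with edges given by $W_{\bar c}\le0$ for $|\bar c|\le2$, is optimal among all assignments of disjoint winning coalitions of any size.

### 5.2 One enclosure region is not enough

The minimum over signs in (5) stands outside the maximum over goal points. Exchanging the two would give the dominance-region test, and the exchange is not valid.

**Theorem 4** (Failure of the dominance region). *Consider one car that satisfies (2) and (b), with the evader directly behind it. There is a disk $\Omega$ with $d_0\ge\Lambda$ such that $E$ wins, although*

$$(D(y)-r)/\alpha<\|y-x_E\|\qquad\text{for all }y\in\Omega.$$

*Moreover, at this state there is no set $\mathbb E$ such that, for all disk-shaped goals, the car wins exactly when the goal misses $\mathbb E$.*

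*Proof.* Take $x_P=0$ and $\theta=0$. The functions $f^+$ and $f^-$ are mirror images in the first axis. On the ray from $x_E$ towards the car, they vanish at a common point $z$. By (b) we have $\|z-x_E\|>\Lambda$, and Lemma 2 applied to the goal $\{z\}$ gives $z\in H$.

Let $\Omega_\varepsilon\subset H$ be a disk of small fixed radius, centered on the axis, whose point nearest to the evader is $z+\varepsilon e(0)$. Since $\partial_\varphi F(z,\pm\pi)=\pm2\kappa\ne0$, the gradients $\nabla L^\pm(z)$ are not parallel to the axis. So each of $f^+$ and $f^-$ has a nonzero derivative along $\partial\Omega_0$ at $z$, and is positive somewhere in $\Omega_0$. The same holds in $\Omega_\varepsilon$ for small $\varepsilon>0$, and $E$ wins by Theorem 2.

The set $\Omega_\varepsilon\cap\mathbb E^+\cap\mathbb E^-$ is convex and symmetric, and it has no point on the axis. It is therefore empty. With Lemma 1(4), this is the stated inequality.

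By Theorem 3, the car wins for a sufficiently small disk around any point of $\Omega_\varepsilon$. A set $\mathbb E$ as in the statement would thus miss $\Omega_\varepsilon$, although the car loses for that goal. ∎

## 6 Unbounded Coalitions and Hardness near the Goal

A simple-motion pursuer can stay in place and keep part of the goal inside its capture disk. A car must keep moving, so another car may have to take over. We show that arranging such a handover can be as hard as solving 3-Partition. Reductions from partition problems are familiar in barrier coverage by sensors with unequal ranges (see Dobrev et al., 2015). Here the cars are identical, and unequal coverage comes from small differences in their starting points.

**Theorem 5** (Hardness near the goal). *Let all cars have the same parameters $\alpha>1$ and $\kappa,r>0$. For every sufficiently small $T_0>0$, let $\Omega$ be the disk of radius $R=r+\alpha T_0$ around the origin, and let $x_E(0)=[0,R+T_0/2]^\top$.*

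1. *For every $n$, there is a coalition and a nonempty open set of its states from which it wins, while $E$ wins against every subcoalition of fewer than $3n$ cars.*
2. *For fixed rational $\alpha,\kappa,r,T_0$, it is NP-hard to decide whether a coalition with given rational positions and headings wins.*

*Proof.* *Holding* cars cover the boundary of the goal until time $T_0$ and are then forced to uncover it. *Closing* cars arrive at that time, and each can cover one arc of prescribed length. We describe the construction, and then treat solvable and unsolvable instances.

An instance of 3-Partition consists of integers $w_1,\dots,w_{3n}$ and $J$, with $J/4<w_j<J/2$ and $\sum_jw_j=nJ$. The question is whether the $w_j$ split into $n$ triples of sum $J$. This problem is NP-complete even in unary notation (Garey & Johnson, 1979).

*Step 1: geometry.* Put

$$y(\vartheta)=R\,e(\pi/2+\vartheta),\qquad T_1=\frac{2(\alpha+1)}{\alpha-1}T_0,\qquad\Theta=2T_1/r.$$

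By time $T_1$, the evader can reach only those boundary points with $|\vartheta|\le\Theta$. For each car, let

$$p(y,t)=\frac{\|y-x_P(t)\|^2-r^2}{2r},$$

so that $p\le0$ describes its capture disk. For a car at $\zeta e(\pi/2+\bar\vartheta)$,

$$2r\,p(y(\vartheta),t)=(R-\zeta)^2-r^2+2R\zeta\big(1-\cos(\vartheta-\bar\vartheta)\big). \tag{17}$$

Let $l=O(T_0)$. If $\zeta=\zeta(l):=R\cos l-\sqrt{r^2-R^2\sin^2l}$, the car covers exactly the arc with ends $\vartheta_{1,2}=\bar\vartheta\mp l$. In that case $\zeta=\alpha T_0+O(T_0^2)$, and

$$p=\frac{2R\zeta}r\sin\frac{\vartheta-\vartheta_1}2\,\sin\frac{\vartheta-\vartheta_2}2. \tag{18}$$

All cars will stay within $O(T_0)$ of the origin during $[0,T_1]$. Up to errors $O(T_0)$, holding cars will have heading $-\arcsin(1/(8\alpha))$, and closing cars will have heading $\pi/2$. The evader and the points $y(\vartheta)$ with $|\vartheta|\le3\Theta$ stay within $O(T_0)$ of $[0,r]^\top$. The constants depend only on $\alpha,\kappa,r$. We may therefore fix $T_0$ so small that the following hold at these points, on $[0,T_1]$, for all inputs:

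- (i) $1/10\le\partial_tp\le1/6$ for holding cars, and $-2\alpha\le\partial_tp\le-1$ for closing cars;
- (ii) $\|\nabla_yp-e(\pi/2)\|\le1/10$;
- (iii) the right side of (18) equals $k(\vartheta-\vartheta_1)(\vartheta-\vartheta_2)$ times a factor in $[0.9,1.1]$, where $k=\alpha T_0/2$;
- (iv) the distance from a closing car to the evader decreases at a rate of at least $(\alpha-1)/2$.

From now on $T_0$ is a constant. We write $\tilde O(\varepsilon^j)$ for a quantity bounded by $\varepsilon^j$ times a fixed polynomial in $nJ$. All smallness requirements on $\varepsilon$ below are met by some $\varepsilon=1/\mathrm{poly}(nJ)$.

*Step 2: the construction.* The *bins* are the $n$ angular intervals $[(2i-2)J\varepsilon,(2i-1)J\varepsilon]\subset[0,\Theta]$. The *gates* are the multiples of $\varepsilon/10$ in the bins. The gates divide $[-3\Theta,3\Theta]$ into short arcs inside the bins and long arcs outside them.

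Each of these arcs receives one holding car. Its initial state is such that, under $u=1$, it covers exactly that arc at time $T_0$ and has heading $-\arcsin(1/(8\alpha))$ at that time.

Each number $w_j$ receives one closing car. It starts at $[0,h_j]^\top$ with heading $\pi/2$, where

$$\alpha T_0+h_j=\zeta\big((w_j+0.1)\varepsilon/2\big).$$

Thus $0<h_j=\tilde O(\varepsilon^2)$. By (i) and (ii), the evader starts outside all capture disks. By (iv), each closing car captures it strictly before $T_1$ if the game lasts that long.

*Step 3: if a partition exists, the cars win.* The holding cars use $u=1$. Tile each bin by three arcs of angles $w_j\varepsilon$, and let $\bar\vartheta_j$ be the midpoint of the $j$th tile. Closing car $j$ turns through $\bar\vartheta_j$ and then drives straight.

At time $T_0$, this car has $\zeta=\alpha T_0+h_j+\tilde O(\varepsilon^3)$ and $\bar\vartheta=\bar\vartheta_j+\tilde O(\varepsilon^2)$. By (17), it covers an arc that extends beyond its tile by between $0.04\varepsilon$ and $0.06\varepsilon$ at each end. Since $w_j\le(J-1)/2$, this arc has angle less than $J\varepsilon/2$.

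Fix $|\vartheta|\le\Theta$. We show that at every $t\in[0,T_1]$, some car has $p(y(\vartheta),t)\le-\varepsilon^3/10$. For $t\le T_0-\varepsilon^3$, a holding car does so by (i). For later times there are two cases.

If $\vartheta$ is within $0.02\varepsilon$ of a bin, then (iii) gives $p\le-0.9k(0.02\varepsilon)^2$ at time $T_0$ for some closing car. The claim follows from (i).

Otherwise, $\vartheta$ lies in a long arc of angle $\lambda\ge J\varepsilon$, at a distance $\xi\in[0.02\varepsilon,\lambda/2]$ from the nearest bin. Let $p_{\rm hold}$ belong to the holding car of that arc, and $p_{\rm close}$ to the closing car of the nearest tile. At time $T_0$, (iii) gives

$$p_{\rm hold}\le-0.45\,k\xi\lambda,\qquad p_{\rm close}\le1.1\,k\xi\lambda.$$

Hence $4p_{\rm hold}+p_{\rm close}\le-0.014\,k\varepsilon^2$ at that time. By (i), this sum decreases in $t$, and it changes by $O(\varepsilon^3)$ on $[T_0-\varepsilon^3,T_0]$. The claim follows again.

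Every boundary point within the evader's reach is thus covered until capture, and the cars win.

*Step 4: if no partition exists, the evader wins.* Let $\sigma=4RnJ\varepsilon$ and $T=T_0+\varepsilon^3$. The state of closing car $j$ at time $T_0-2\sigma$ determines its position at time $T$ up to $O(\sigma^2)$. It therefore determines $\bar\vartheta$ up to $\tilde O(\varepsilon^2)$. Also $\zeta\le\alpha T+h_j$. By (17), the angles with $p(y(\vartheta),T)\le\varepsilon^3$ lie in an arc of angle $(w_j+0.2)\varepsilon$ that is known at time $T_0-2\sigma$.

Suppose that these arcs contain all gates. After extension by $\varepsilon/20$ at each end, they cover the bins, and their angles are $(w_j+0.3)\varepsilon<J\varepsilon/2$. Each arc meets at most one bin, and each bin needs at least three arcs. So each bin gets exactly three, whose numbers sum to at least $J-0.9$. These sums are integers with total $nJ$, so they all equal $J$. This is a partition, contrary to assumption. Hence some gate point $y^*$ lies outside all the arcs.

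Now consider a holding car. Under $u=1$ it has $p(y^*,T_0)\ge0$, because no gate is interior to its arc. Let $e(\psi)$ be the direction from its position at that time to $y^*$. For every input, $\psi-\theta(t)\in(0,\pi)$ on $[0,T_0]$, and $\theta(t)$ is largest under $u=1$. So $u=1$ maximizes $e(\psi)^\top x_P(T_0)$, and no input brings the car closer to $y^*$ at time $T_0$. With (i), this gives $p(y^*,T)\ge\varepsilon^3/10$ for every input.

The evader descends vertically at speed $1/2$ until time $T_0-\sigma$. It then moves at constant velocity so as to reach $y^*$ at time $T$. This strategy has delay $\sigma$. On the last segment, the horizontal speed is at most $1/2$ and the downward speed is $1/2+\tilde O(\varepsilon)$, so the input is admissible.

By (i) and (ii), $p(x_E(t),t)$ decreases along the whole route, for every car. It is therefore at least $\varepsilon^3/10$ throughout, and the evader wins.

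*Step 5: robustness and size.* Perturb the cars' initial positions and headings by at most $\varepsilon^4$. Under the same inputs, every $p$ changes by $O(\varepsilon^4)$. Steps 3 and 4 have margins of order $\varepsilon^3$, so the same strategies still win.

The construction has $O(nJ)$ cars. Their states are given by elementary functions and can be rounded to this precision in polynomial time. This proves (2).

For (1), take $w_j=1$ and $J=3$. The full coalition wins by Step 3. If any closing car is removed, fewer than $3n$ arcs remain in Step 4. They cannot contain all gates, so the evader wins. ∎

**Remark 2.** The function $\varepsilon^8-\|y-x_E\|^2$ is a PEF in the sense of Yan et al. (2023a). The margin in Step 3 shows that the full coalition keeps its enclosure region away from the goal until capture, although no two cars win. Their constraint reduction at a single state is unaffected. However, for general PEFs it does not imply that a winning coalition contains a winning pair, whatever the values of $\alpha$ and $r/\kappa$.

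## 7 Conclusion

We solved the Homicidal Chauffeur reach-avoid game between any number of cars and one evader, for a compact convex goal, $r/\kappa>2\arcsin(1/\alpha)$ and an evader at distance at least $\Lambda$ from the goal. Two enclosure functions per car decide the game, and two cars suffice. Near the goal, the smallest winning coalition can be arbitrarily large for all parameters, and deciding the winner is NP-hard for all fixed rational parameters.

We have not optimized the constant $100$ in $\Lambda$, and we do not claim that (2) is sharp. In particular, the sufficient conditions of Yan et al. (2023a) apply to some states closer than $\Lambda$. The exact distance at which two cars cease to suffice remains open, as does the case of a Dubins-car evader.
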